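# Variance-Reducing and Metastable Regimes of Local SGD with Age-Based Worker Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-based worker selection (AgeSel) forces a worker to participate when its age reaches a deadline and fills the remaining places at random. The deadline is meant to balance participation, but it also makes the rounds strongly dependent. We ask whether it reduces the sampling noise of local stochastic gradient descent (SGD), and find that the answer depends on the number $S$ of workers per round. For $S=1$, AgeSel is never noisier in the long run than independent sampling with the same frequencies. Its variance lies between $1/4$ and $1$ times that of the unforced draws alone, for all weights and deadlines, and both constants are sharp. For $S\ge2$, the variance can be arbitrarily large even when the number of workers and the deadline are fixed, and local SGD can stall for every stepsize schedule. Filling each round one slot at a time removes this failure. For strongly convex losses, the resulting scheme has a convergence bound that involves no mixing time.

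## I. Introduction

In parameter-server (PS) learning, communication is usually saved by running local SGD on a few workers per round, as in federated averaging (FedAvg) [2]. With heterogeneous data, the random choice of these workers becomes a source of gradient noise.

To balance participation, Zhu, Zhang and Wang [1] proposed AgeSel, which first serves the workers whose ages have reached a threshold and samples the others according to their dataset sizes. Their analysis treats the forced workers as a uniform random sample. In fact, a worker is forced precisely because of the earlier draws. It may then return with a fixed period for a very long time, so it is unclear whether the deadline removes noise or preserves it.

Existing theory does not settle this question. Cyclic participation is well understood [4], [5], but corresponds to a deadline with no slack. In [3], each worker follows its own age chain, so forced and random selections do not compete for places. Bounds for SGD and FedAvg under Markovian sampling [6]–[8] grow with the mixing time, which for AgeSel diverges as a sampling weight tends to zero. Finally, [9] reduces the asymptotic comparison of samplers for SGD to a comparison of their long-run variances. To our knowledge, that variance has not been determined for AgeSel.

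In this paper, we first identify the stationary law of AgeSel and the objective it optimizes (Theorem 1). Our main result is a dichotomy. The deadline always reduces the long-run variance when $S=1$, by an amount that we determine within a factor of two (Theorem 2). It can increase the variance without bound when $S\ge2$ (Theorem 3). We then give a serial variant that converges for every $S$ at a rate independent of the mixing time (Theorem 4).

Several ingredients have precedents. For $S=1$ and equal weights, the stationary law is that of Warrington's juggling chain [10]. The weighted chains of [11] attach weights to recency ranks rather than to workers, and a similar product form holds for first-in-first-out caches [12]. Lemma 1 is a Bochner-type inequality in the spirit of [13], [14], based on the one-positive-eigenvalue property used in [15]. We also use the forward–backward martingale idea of [16] and the averaged iterates of [17]. The new step is to make the Bochner inequality control a nonreversible chain that has no uniform spectral gap.

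**Notations.** $\mathbb 1\{\cdot\}$ is the indicator function. $\mathrm{Var}_q(g)$ is the variance of $g_m$ when $m$ has law $q$. For vectors, $\|\cdot\|$ is the Euclidean norm. For functions of a window, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are taken in $L^2(\nu)$, with $\nu$ defined in (2).

## II. Problem Formulation

### A. System Model

There are $M$ workers, and the goal is to minimize

$$\mathcal L(\theta)=\sum_{m=1}^M p_m\mathcal L_m(\theta),\tag{1}$$

where $p_m$ is the share of the data held by worker $m$. In round $t$, the PS selects a set $X_t$ of $S<M$ workers. Each runs $U$ local SGD steps from $\theta^{t-1}$ with stepsize $\eta$ and batch size $B$. The PS takes the unweighted average of their models as $\theta^t$.

The age of a worker is the number of consecutive rounds it has missed, and is initially zero. A worker is *forced* if its age is at least $\tau_{\max}$. If more than $S$ workers are forced, the oldest $S$ are served. We call $T=\tau_{\max}+1$ the *deadline* and assume that the slack $s=ST-M$ is at least one.

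The remaining, *free*, places are filled from the unforced workers using a positive probability vector $w$. In [1], $w=p$. Weighted sampling without replacement has two standard meanings.

- The *sequential* rule draws the workers one at a time, with probabilities proportional to $w$.
- The *rejective* rule [18] draws them independently and restarts after a repetition. A feasible set $A$ then has probability proportional to $\prod_{m\in A}w_m$.

The two rules coincide when $S=1$ or the weights are equal.

The state of the scheme is the *window* $Y_t=(X_{t-T+1},\dots,X_t)$. For a window $x=(x_1,\dots,x_T)$, let $n_m(x)$ be the number of its rounds containing $m$. The window is *covering* if all $n_m(x)\ge1$.

### B. Performance Metrics

The first metric is the long-run share $\pi_m$ of all selections that go to worker $m$. Since aggregation is unweighted, the averaged gradient field is that of $\sum_m\pi_m\mathcal L_m$.

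The second metric is the sampling noise. For $g\in\mathbb R^M$, write $g(A)=\sum_{m\in A}g_m$ and define

$$\sigma^2(g)=\lim_{n\to\infty}\frac1n\,\mathrm{Var}\Big(\sum_{t=1}^n g(X_t)\Big).$$

In applications, $g_m$ is a coordinate of the gradient of worker $m$.

## III. Sampling Noise of Age-Based Selection

In this section, we derive the stationary law, establish the dichotomy, and then describe and analyze the serial scheme. All proofs are in the appendix.

### A. Stationary Law

**Theorem 1:** *Under either rule, $Y_t$ is covering for all $t\ge2T-1$, and it is an irreducible Markov chain on the covering windows. Under the rejective rule, its stationary law is*

$$\nu(x)\ \propto\ \mathbb 1\{x\text{ is covering}\}\prod_{m=1}^M w_m^{\,n_m(x)},\tag{2}$$

*so that $\pi_m=\mathbb E_\nu[n_m]/(ST)$. Moreover, $w\mapsto\pi$ is then a bijection onto the probability vectors with $1/(ST)<\pi_m<1/S$ for all $m$.*

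Thus a window of AgeSel consists of $T$ rounds of FedAvg conditioned on every worker appearing. In general $\pi\ne w$, but the bias can be removed by calibrating $w$, as in survey sampling [19]. From now on, the chain is started from its stationary law.

### B. Variance Analysis

Let $\Pi_i$ denote conditional expectation under $\nu$ given all coordinates except $x_i$, and let $\Delta_i=I-\Pi_i$. Define the centered window sum

$$F(x)=\sum_{i=1}^T\big(g(x_i)-\mathbb E_\nu g(x_i)\big).$$

A function is *symmetric* if it is invariant under permutations of the $T$ rounds. The upper and lower bounds rest on the following two lemmas.

**Lemma 1:** *If $S=1$, then $\|\Delta_j\Delta_if\|^2\le\langle\Delta_if,\Delta_jf\rangle$ for every symmetric $f$ and all $i\ne j$.*

**Lemma 2:** *For any $S$ under the rejective rule, $|\langle F,v\rangle|\le T\,\sigma(g)\,\|\Delta_Tv\|$ for every symmetric $v$.*

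For $S=1$, let $\phi$ be the probability that a round is unforced, and define

$$V=\mathrm{Var}_\pi(g),\qquad D=\phi\,\mathrm{Var}_w(g),\qquad C=\frac{\|F\|^2}{T},\qquad \Gamma=\min_{c\in\mathbb R}\sum_m\Big(\pi_m-\frac1T\Big)(g_m-c)^2.$$

Here $V$ is the variance of independent sampling with the same frequencies. The quantity $D$ is the variance per round that would result if the forced rounds contributed nothing.

**Theorem 2:** *Let $S=1$. For all $T>M$, $w$ and $g$, we have $1-M/T\le\phi\le2(1-M/T)$ and*

$$\frac\Gamma2\le\frac C2\le\sigma^2(g)\le C\le D\le\min\{2\Gamma,V\}.\tag{3}$$

*In particular, $D/4\le\sigma^2(g)\le D$. Furthermore, for all $K,n\ge1$,*

$$\mathrm{Var}\Big(\sum_{t=1}^{KT}g(X_t)\Big)\le KTD,\qquad \mathrm{Var}\Big(\sum_{t=1}^{n}g(X_t)\Big)\le2nD+2TV.\tag{4}$$

Up to a factor of two, the deadline therefore acts on the noise by subtracting $1/T$ from every frequency. By the ordering theorem of [9], and under its assumptions, the limiting covariance of SGD is then no larger than under independent sampling from $\pi$. With two or more workers per round, this conclusion fails.

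**Theorem 3:** *Let $S\ge2$ and $2S\le M\le ST-2$. Give worker $1$ weight $W$, workers $2,\dots,S$ weight $1$, and all others weight $\varepsilon$, before normalization. Let $g_m=\mathbb 1\{m=1\}$. There are $W,c,\varepsilon_0>0$, depending only on $(M,S,T)$, such that the following hold for $\varepsilon\le\varepsilon_0$.*

*(i) Under either rule, for all $n\le c/\varepsilon$ and $a_1,\dots,a_n\ge0$,*

$$\mathrm{Var}\Big(\sum_{t=1}^n a_t\,g(X_t)\Big)\ge c\Big(\sum_{t=1}^n a_t\Big)^2.\tag{5}$$

*(ii) Under the rejective rule, $\sigma^2(g)\ge c/\varepsilon$.*

*(iii) Under either rule, run local SGD on $\mathcal L_m(\theta)=\frac12(\theta-g_m)^2$ from $\theta^0=0$, with exact gradients and any deterministic stepsize schedule in $[0,1]$. Then $\mathbb E(\theta^J-\pi_1)^2\ge c$ for all $J\le c/\varepsilon$.*

Independent rounds with the same marginal law have $\sigma^2(g)\le1/4$. Note also that $\pi_1$ minimizes $\sum_m\pi_m\mathcal L_m$, so the error in (iii) is not caused by a mismatch between $\pi$ and $p$.

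The cause is metastability. Workers of small weight are almost only selected by force, so they retain their positions in the period. Whether they share rounds determines how many rounds remain open to worker 1.

### C. Algorithm Description

Theorems 2 and 3 suggest the following scheme, which we call *serial AgeSel*. Assume that $p_m>1/(ST)$ for all $m$. Any scheme with deadline $T$ has $\pi_m\ge1/(ST)$, so this is necessary for $\pi=p$, apart from the boundary case.

1. Run the $S=1$ rule on a sequence of *slots*, with a deadline of $ST$ slots.
2. Use the weights for which $\pi=p$, and draw the initial window from (2).
3. Assign $S$ consecutive slots to each round, and average the $S$ resulting local models.

A worker holding several slots in one round performs independent local runs and uploads their sum. Each round involves at most $S$ workers, and every worker appears in any $T$ consecutive rounds. The scheme thus keeps the deadline and the communication budget of AgeSel.

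### D. Convergence Analysis

**Assumption 1** (Smoothness and Strong Convexity) *Each $\mathcal L_m$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.*

**Assumption 2** (Gradient Noise) *Minibatch gradients are unbiased, with variance at most $\sigma_L^2/B$. Minibatches are drawn independently across slots and steps, using randomness independent of the selection.*

Let $\theta^*$ minimize (1), and let $g_m=\nabla\mathcal L_m(\theta^*)$. Define

$$\sigma_*^2=\sum_mp_m\|g_m\|^2,\qquad \Gamma_*=\min_{c}\sum_m\Big(p_m-\frac1{ST}\Big)\|g_m-c\|^2.$$

**Theorem 4:** *Under Assumptions 1–2, if $\gamma=\eta U\le1/(8L)$, then serial AgeSel satisfies*

$$\mathbb E\|\theta^J-\theta^*\|^2\le2e^{-\gamma\mu J/2}\|\theta^0-\theta^*\|^2+\frac{\gamma}{\mu S}\Big(\frac{4\sigma_L^2}{BU}+72\sqrt\kappa\,\Gamma_*\Big)+12\kappa\gamma^2\Big[\Big(1+\frac{3T}S\Big)\sigma_*^2+\frac{\sigma_L^2}{BU}\Big].$$

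Once $J$ is large enough to permit $\gamma=4\log J/(\mu J)$, the heterogeneity contributes

$$\tilde{\mathcal O}\Big(\frac{\sqrt\kappa\,\Gamma_*}{\mu^2SJ}+\frac{\kappa(1+T/S)\sigma_*^2}{\mu^2J^2}\Big).$$

For equal dataset sizes, $\Gamma_*=(1-M/(ST))\,\sigma_*^2$. The first term therefore vanishes with the slack. For $S=U=1$ and $T$ close to $M$, the second has the order of the shuffling bound in [5]. The bound is also uniform in $\varepsilon$ on the instances of Theorem 3, taken with $p=\pi$.

The dependence on $\Gamma_*$ has the right order for this scheme. Take $\mathcal L_m=\frac12\|\theta-b_m\|^2$, exact gradients, $U=1$, and stepsize $1/t$ in round $t$. Then $\theta^J$ is an average over $SJ$ slots, and (3) gives $\lim_J SJ\,\mathbb E\|\theta^J-\theta^*\|^2\ge\Gamma_*/2$.

## IV. Exact Examples

In this section, we evaluate several cases in closed form.

**The Constants Are Sharp.** Take $M=2$, $S=1$, $T=3$, equal weights and $g=(1,-1)$. The workers alternate in independent runs of length 1 or 2, each with probability $1/2$. Hence $\sigma^2=(1/4)/(3/2)=1/6$, while $\Gamma=C=1/3$ and $D=2/3$. All the lower bounds are attained. For fixed $w$ and $T\to\infty$, both $C$ and $D$ tend to $\mathrm{Var}_w(g)$. So does $\sigma^2$, because Lemma 2 gives $\sigma^2\ge C^2/D$.

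**Uncalibrated Weights Change the Objective.** Keep $M=2$, $S=1$, $T=3$, and let $w=p=(0.9,0.1)$. Then (2) gives $\pi_1=(1+w_1)/3=19/30$. For $\mathcal L_1=\frac12(\theta-1)^2$ and $\mathcal L_2=\frac12\theta^2$, the time average of $\mathbb E\theta^t$ tends to $19/30$ for every small $\eta$. The limiting average of $\mathbb E|\nabla\mathcal L(\theta^t)|^2$ is thus at least $(4/15)^2$. The residual term in [1, Theorem 1] is $\mathcal O(\eta)$, so that theorem cannot hold as stated for unequal dataset sizes.

**The Smallest Instance of Theorem 3.** Take $M=4$, $S=2$, $T=3$ and weights $(3,1,\varepsilon,\varepsilon)$, with $\varepsilon\to0$. While workers 3 and 4 share a round, worker 1 appears in $2/3$ of the rounds. While they do not, it appears in $5/6$ of them. Each regime lasts for a time of order $1/\varepsilon$.

**The Parameters of [1].** The experiments in [1] use $M=20$, $S=5$ and $T=5$, which lie in the range of Theorem 3. With equal dataset sizes, serial AgeSel at these parameters has $\phi\le0.4$. Its long-run variance per slot is therefore at most $0.4V$, compared with $(15/19)V$ for FedAvg without replacement.

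## V. Conclusions

An age deadline reduces the long-run sampling variance for all weights when workers are selected one at a time. When several are selected together, it can make the variance arbitrarily large. Serial selection retains the benefit for every round size.

We have not determined the variance of the original rule for $S\ge2$ with equal weights. We also leave open whether the factor $\sqrt\kappa$ in Theorem 4 can be removed, and whether a comparable bound holds for nonconvex losses.

## VI. Appendix

### A. Proof of Theorem 1

*Coverage.* For $t\ge T$, a worker is forced exactly when it is absent from the previous $T-1$ rounds. Suppose that more than $S$ workers were forced in each of the rounds $T,\dots,2T-1$. These rounds would then serve $ST>M$ distinct workers, which is impossible. So one of these rounds serves all forced workers and produces a covering window. Afterwards, the forced set is always contained in the round being dropped, and coverage persists.

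*Irreducibility.* Call $m$ *single* in $x$ if $n_m(x)=1$, and *repeated* otherwise. A *move* replaces a repeated worker in one round by a worker absent from that round. Moves are reversible. The chain can rotate a window by reselecting the dropped round, so it can perform any move.

Given covering windows $x\ne y$, we show that moves can reduce $\sum_i|x_i\setminus y_i|$. This is immediate if some $x_i\setminus y_i$ contains a worker repeated in $x$, or likewise with $x$ and $y$ exchanged.

Otherwise, pick $m\in x_i\setminus y_i$ and $m'\in y_i\setminus x_i$. Since $m'$ is single in $y$, it belongs to $x_{i'}\setminus y_{i'}$ for some $i'\ne i$. Both $m$ and $m'$ are therefore single in $x$, and exchanging them reduces the sum. To perform the exchange, take a repeated worker $z$, which exists because $s\ge1$.

- If $z$ lies in a round $l\notin\{i,i'\}$, replace $z\to m$ in $l$, then $m\to m'$ in $i$, then $m'\to m$ in $i'$, then $m\to z$ in $l$.
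- Otherwise $z$ lies in both $i$ and $i'$. Replace $z\to m'$ in $i$, then $m'\to m$ in $i'$, then $m\to z$ in $i$.

*Stationarity.* Under $\nu$, the conditional law of one round given the others is exactly the rejective rule. A step of the chain resamples $x_1$ from this law and rotates the window. Both operations preserve $\nu$.

*Calibration.* Every integer vector with $1\le n_m\le T$ and $\sum_mn_m=ST$ is attained. To see this, list each $m$ consecutively $n_m$ times and deal the list cyclically to the $T$ rounds. The convex hull of these vectors is the polytope defined by the same constraints. Now (2) is an exponential family with statistic $n$ and parameter $\log w$, taken modulo constants. For a family with finite support, the mean map is a bijection onto the relative interior of the convex hull of the support [20]. ∎

### B. Proof of Lemma 1

Condition on all coordinates except $i$ and $j$, and let $R$ be the set of workers missing from them. The pair $(X,X')=(x_i,x_j)$ has law proportional to $w_yw_{y'}k(y,y')$, where

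- $k=1$ if $R=\emptyset$;
- $k=1-\mathbb 1\{y\ne r\}\mathbb 1\{y'\ne r\}$ if $R=\{r\}$;
- $k=1-\mathbb 1\{y=y'\}$ on $R\times R$ if $|R|=2$.

In each case, the quadratic form $a\mapsto\mathbb E[a(X)a(X')]$ is a square minus a sum of squares. It therefore cannot be positive definite on a two-dimensional space. Applying this to the span of $1$ and $a$ gives

$$\mathbb E\,a(X)=0\quad\Longrightarrow\quad\mathbb E[a(X)a(X')]\le0.\tag{6}$$

Subtract the conditional mean from $f$, and set $a(X)=\mathbb E[f\mid X]$ and $Ka(X)=\mathbb E[a(X')\mid X]$. By symmetry, $\Delta_if=f-a(X')$ and $\Delta_jf=f-a(X)$. With norms taken under the conditional law,

$$\langle\Delta_if,\Delta_jf\rangle=\|f\|^2-2\|a\|^2+\langle a,Ka\rangle,\qquad \|\Delta_j\Delta_if\|^2=\|f\|^2-\|a\|^2-\|a-Ka\|^2.$$

The difference is $\|Ka\|^2-\langle a,Ka\rangle$, which is nonnegative by (6). Averaging over the conditioning completes the proof. ∎

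### C. Proof of Lemma 2

Let $P$ be the transition operator of $Y_t$. By irreducibility, there is an $h$ with $h-Ph=g(x_1)-\mathbb E_\nu g(x_1)$. The centered partial sums differ by a bounded amount from the martingale with increments $h(Y_t)-Ph(Y_{t-1})=(\Delta_Th)(Y_t)$. Hence $\sigma(g)$ exists and equals $\|\Delta_Th\|$.

We have $Ph(x)=(\Pi_Th)(x_2,\dots,x_T,x_1)$, and both $\nu$ and $v$ are invariant under rotation. Therefore

$$\frac{\langle F,v\rangle}{T}=\langle h-Ph,v\rangle=\langle\Delta_Th,v\rangle=\langle\Delta_Th,\Delta_Tv\rangle.$$

The Cauchy–Schwarz inequality gives the claim. ∎

### D. Proof of Theorem 2

Assume that $g$ is nonconstant and centered under $\pi$. Note that $T\ge3$.

*Step 1: static bounds.* Given the other coordinates, $x_i$ is either determined or has law $w$. Thus $D=\|\Delta_iF\|^2\le V$.

Let $\Lambda=\sum_i\Delta_i$. This operator is self-adjoint and positive semidefinite, and it preserves symmetric functions. Its kernel consists of the constants, by the connectivity shown in Appendix A. For symmetric $v$, Lemma 1 gives

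$$\|\Lambda v\|^2\ge\sum_i\|\Delta_iv\|^2=\langle v,\Lambda v\rangle.$$

Hence $\Lambda\succeq I$ on centered symmetric functions. Taking $v=F$ yields $C\le D$.

The current selection is unforced exactly when its worker is repeated in the window. Consequently,

$$\phi\,w_m=\frac1T\,\mathbb E\big[n_m\mathbb 1\{n_m\ge2\}\big]\in\Big[\pi_m-\frac1T,\ 2\Big(\pi_m-\frac1T\Big)\Big].$$

This gives the bounds on $\phi$, and also $D\le2\Gamma$.

Next, put $e_m=n_m-1$. By (2), the law of $e$ is proportional to

$$\prod_m\frac{w_m^{e_m}}{(e_m+1)!}=\int_{[0,1]^M}\prod_m\frac{(w_mt_m)^{e_m}}{e_m!}\,dt,\qquad \sum_me_m=s.$$

So $e$ is a mixture of multinomials, that is, it counts $s$ conditionally i.i.d. labels. Values of $g$ at two such labels have nonnegative covariance. Each label equals $m$ with probability $(T\pi_m-1)/s$. It follows that $TC\ge T\Gamma$.

Lemma 2 with $v=F$ now gives $\sigma^2\ge C^2/D\ge C/2$.

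*Step 2: decomposition of $F$.* Let $f$ be the centered symmetric solution of $\Lambda f=F$. Set $\psi_i=\Delta_if$, so that $F=\sum_i\psi_i$. By symmetry, $\langle\psi_i,F\rangle=C$. Moreover,

$$E:=\|\psi_i\|^2=\langle f,F\rangle/T\le C.$$

For distinct $i,j,l$, define $\alpha=\|\Delta_j\psi_i\|^2$ and $\beta=\langle\Delta_j\psi_i,\Delta_j\psi_l\rangle$. These do not depend on the indices, and

$$(T-1)\alpha\overset{(a1)}{\le}C-E,\qquad (T-1)\big[\alpha+(T-2)\beta\big]\overset{(b1)}{=}D-2C+E\ge0,\tag{7}$$

where $(a1)$ sums Lemma 1 over $i\ne j$, and $(b1)$ expands the squared norm of $\sum_{i\ne j}\Delta_j\psi_i=\Delta_jF-\psi_j$.

*Step 3: forward and backward martingales.* Store $X_t$ in coordinate $t\bmod T\in\{1,\dots,T\}$, and let $Z_t$ be the array after round $t$. Then $Z_t$ has law $\nu$. For $t\equiv j$, it arises from $Z_{t-1}$ through the reversible kernel $\Pi_j$. Define

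$$\chi_j=\sum_{i<j}\psi_i-\sum_{i>j}\psi_i,\qquad \Phi_j=\sum_{i\le j}\psi_i-\sum_{i>j}\psi_i.$$

Then $\Phi_0=-F$, $\Phi_T=F$, $\Phi_j=\chi_j+\psi_j$ and $\Phi_{j-1}=\chi_j-\psi_j$. The function $\Pi_j\chi_j$ has the same value at $Z_{t-1}$ and $Z_t$, so

$$\Phi_j(Z_t)-\Phi_{j-1}(Z_{t-1})=\underbrace{(\psi_j+\Delta_j\chi_j)(Z_t)}_{\xi_t^+}+\underbrace{(\psi_j-\Delta_j\chi_j)(Z_{t-1})}_{\xi_t^-}.\tag{8}$$

Both functions on the right are annihilated by $\Pi_j$. Hence $\xi_t^+$ has mean zero given $(X_n)_{n<t}$, and $\xi_t^-$ has mean zero given $(X_n)_{n>t-T}$.

Let $F_k=F(Z_{kT})$. Summing (8) over $kT<t\le(k+1)T$ gives $F_k+F_{k+1}$. Therefore

$$2\sum_{t=1}^{KT}g(X_t)=\Big(F_1+\sum_{t=T+1}^{KT}\xi_t^+\Big)+\Big(F_K+\sum_{t=T+1}^{KT}\xi_t^-\Big),\tag{9}$$

and the terms within each bracket are orthogonal.

*Step 4: finite horizons.* Over one block of $T$ rounds, the squared norms add up to

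$$\begin{aligned}\sum_{j=1}^T\|\psi_j\pm\Delta_j\chi_j\|^2&\overset{(a2)}{=}TE+\sum_{j=1}^T\big[(T-1)(\alpha-\beta)+(2j-1-T)^2\beta\big]\\&\overset{(b2)}{=}TE+T(T-1)\Big[\alpha+\frac{T-2}3\beta\Big]\overset{(c2)}{\le}\frac{T(D+2E)}3\le TD,\end{aligned}$$

where $(a2)$ uses $\sum_j\langle\psi_j,\chi_j\rangle=0$; $(b2)$ uses $\sum_j(2j-1-T)^2=T(T^2-1)/3$; and $(c2)$ follows from (7). Each bracket in (9) thus has second moment at most $TC+(K-1)TD\le KTD$. This proves the first bound in (4).

Any two distinct rounds of a window have covariance $(C-V)/(T-1)\le0$. A remainder of fewer than $T$ rounds therefore has variance at most $TV$, which proves the second bound.

*Step 5: the bound $\sigma^2\le C$.* By (9), $2\sum_{t\le n}g(X_t)$ equals $\sum_{t\le n}(\xi_t^++\xi_t^-)$ up to a bounded term. Average this identity over the $T$ cyclic choices of the storage origin.

For fixed $t$, the index $j$ then runs through $1,\dots,T$. For $1\le l<T$, the coordinate holding $X_{t-l}$ has a plus sign in $\chi_j$ exactly when $l<j$. The averaged forward increment is thus

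$$\Big(\psi_T+\sum_{l=1}^{T-1}c_l\,\Delta_T\psi_{T-l}\Big)(Y_t),\qquad c_l=1-\frac{2l}T.$$

The averaged backward increment has the same norm, and both remain martingale differences. We have $\sum_lc_l=0$ and $\sum_lc_l^2=(T-1)(T-2)/(3T)$. By (7), $(T-2)(\alpha-\beta)\le(T-1)\alpha\le C-E$. The triangle inequality now gives

$$\sigma^2\le E+(\alpha-\beta)\sum_lc_l^2\le E+\frac{C-E}3\le C.\qquad∎$$

### E. Proof of Theorem 3

Call workers $1,\dots,S$ *heavy* and the others *light*. The hypothesis says that $2\le s\le S(T-2)$. Hence $k=1+\lceil s/S\rceil$ satisfies $k\le s$ and $k+1\le T$.

Consider the covering windows in which every light worker is single. Let $\mathcal I$ and $\mathcal J$ consist of those in which exactly $k$ and $k+1$ rounds, respectively, contain a heavy worker. Both sets are nonempty. Indeed, put all heavy workers in one round, and spread the other $s$ heavy selections over $k-1$ or $k$ further rounds. Below, implicit constants may depend on $(M,S,T,W)$ but not on $\varepsilon$.

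*Step 1: both sets are persistent.* There are always at least as many unforced heavy workers as free places. Under either rule, a feasible round with $q$ unforced light workers therefore has probability $\Theta(\varepsilon^q)$.

By (2), every window in $\mathcal I\cup\mathcal J$ has stationary probability $\Theta(1)$ under the rejective rule. The Markov chain tree theorem [21] expresses stationary probabilities as normalized sums, over spanning trees, of products of transition probabilities. The transition probabilities of the two rules agree up to constant factors, so the same estimate holds under the sequential rule.

Let $\mathcal A\in\{\mathcal I,\mathcal J\}$. Leaving $\mathcal A$ requires an unforced light selection, which has probability $\mathcal O(\varepsilon)$ per round. By stationarity, entering $\mathcal A$ is equally likely. With $q_{\mathcal A}=\mathbb E[g(X_0)\mid Y_0\in\mathcal A]$, we obtain

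$$\mathbb E[g(X_t)\mid Y_0\in\mathcal A]=q_{\mathcal A}+\mathcal O(\varepsilon|t|),\qquad t\in\mathbb Z.\tag{10}$$

*Step 2: the frequencies differ.* Since $n_1\le k$ on $\mathcal I$, (10) gives $Tq_{\mathcal I}\le k+\mathcal O(\varepsilon)$.

As $(1/W,\varepsilon)\to(0,0)$, both rules converge to the same limit chain. In it, an unforced worker 1 takes a free place whenever one exists. The other free places go uniformly to unforced workers among $2,\dots,S$. The set $\mathcal J$ is closed for this chain, and $n_1$ never decreases.

We claim that $n_1$ reaches $k+1$ almost surely. Otherwise, some window in $\mathcal J$ has $n_1\le k$ and no reachable increase. In this window and every window reachable from it, each step can reproduce the dropped round. Moreover, each round without worker 1 contains only single workers, since a repeated one would leave a free place.

As $n_1<k+1$, one such round contains a heavy worker $m\ne1$. As $n_1-1<s$, some $m'\in\{2,\dots,S\}$ is repeated, necessarily in rounds containing worker 1. With positive probability, $m$ replaces $m'$ in one of those rounds. Then $m$ is repeated and lies in a round without worker 1, a contradiction.

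By continuity, we can fix $t_0$ and a large $W$ such that $\mathbb E[n_1(Y_{t_0})\mid Y_0=x]\ge k+3/4$ for all $x\in\mathcal J$ and all small $\varepsilon$. Then (10) gives

$$T(q_{\mathcal J}-q_{\mathcal I})\ge\tfrac34-\mathcal O(\varepsilon).\tag{11}$$

*Step 3: conclusions.* For $n\le c/\varepsilon$ with $c$ small, (10) and (11) show that the conditional means of $\sum_ta_tg(X_t)$ given $Y_0\in\mathcal I$ and $Y_0\in\mathcal J$ differ by at least $\sum_ta_t/(2T)$. Both events have probability $\Theta(1)$, which proves (i).

For (ii), apply Lemma 2 to $v=\mathbb 1_{\mathcal J}/\nu(\mathcal J)-\mathbb 1_{\mathcal I}/\nu(\mathcal I)$. By (10) and (11), $\langle F,v\rangle\ge1/2$, whereas

$$\|\Delta_Tv\|^2=\tfrac12\,\mathbb E\big(v(Y_1)-v(Y_0)\big)^2=\mathcal O(\varepsilon).$$

For (iii), write $\theta^J=\sum_ta_tg(X_t)/S$ with deterministic $a_t\ge0$, and let $A=\sum_ta_t$. The mean of $\theta^J$ is $A\pi_1$. If $A\le1/2$, the bias is at least $\pi_1/2\ge1/(2ST)$. Otherwise, (5) bounds the variance below by $c/(4S^2)$. Decreasing $c$ completes the proof. ∎

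### F. Proof of Theorem 4

Number all local steps by $i=0,\dots,JU-1$. At step $i$, let $\theta_k^i$ be the model in slot $k$ of the current round, and let $\bar\theta^i$ be the average over the $S$ slots. With a slight abuse of notation, $k$ also denotes the worker in that slot. Write $\mathrm{avg}$ for the average over slots, and set

$$f_k(\theta)=\mathcal L_k(\theta)-\langle g_k,\theta\rangle,\qquad \bar g^i=\mathrm{avg}\,g_k,\qquad \varsigma^2=\sigma_L^2/B.$$

Each $f_k$ is minimized at $\theta^*$.

*Step 1: filtering the selection noise.* Let $\rho=\sqrt{\mu L}$, $z^0=0$ and $z^{i+1}=(1-\eta\rho)z^i-\eta\bar g^i$. Applying Theorem 2 coordinatewise, the sum of the $g_k$ over any $n$ consecutive slots has second moment at most $4n\Gamma_*+2ST\sigma_*^2$.

A sum of $\bar g^i$ over $\ell$ consecutive steps splits, according to $i\bmod U$, into $U$ sums over consecutive rounds. Its second moment is therefore at most $(4U\ell\,\Gamma_*+2U^2T\sigma_*^2)/S$.

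Now $-z^i/\eta$ is the average of the sum of the last $\min\{\ell,i\}$ values of $\bar g$, where $\ell$ is geometric with mean $1/(\eta\rho)$. Jensen's inequality gives

$$\mathbb E\|z^i\|^2\le\zeta:=\frac{4\gamma\Gamma_*}{\rho S}+\frac{2\gamma^2T\sigma_*^2}S.\tag{12}$$

*Step 2: one local step.* Define

$$r^i=\bar\theta^i-z^i-\theta^*,\quad G^i=\mathrm{avg}\,\nabla f_k(\theta_k^i),\quad H_i=\mathrm{avg}\,\|\nabla f_k(\theta_k^i)\|^2,\quad Q_i=\mathrm{avg}\,\|\theta_k^i-\bar\theta^i\|^2.$$

Then $r^{i+1}$ equals $r^i-\eta G^i+\eta\rho z^i$ plus minibatch noise. Given the entire selection sequence and the earlier minibatches, this noise has mean zero and variance at most $\eta^2\varsigma^2/S$.

Let $\mathcal B_k(a,b)=f_k(a)-f_k(b)-\langle\nabla f_k(b),a-b\rangle$ and $y=\bar\theta^i-z^i$. We have the identity

$$\langle\nabla f_k(\theta_k^i),r^i\rangle=f_k(y)-f_k(\theta^*)+\mathcal B_k(\theta^*,\theta_k^i)-\mathcal B_k(y,\theta_k^i).$$

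Using Assumption 1 and averaging over $k$, we get

$$\langle G^i,r^i\rangle\ge\frac\mu2\|r^i\|^2+\frac{H_i}{2L}-\frac L2\big(\|z^i\|^2+Q_i\big).\tag{13}$$

It follows that

$$\begin{aligned}\mathbb E\|r^{i+1}\|^2&\le\mathbb E\Big[\|r^i\|^2-2\eta\langle G^i,r^i\rangle+2\eta\rho\langle z^i,r^i\rangle+2\eta^2H_i+2\eta^2\rho^2\|z^i\|^2\Big]+\frac{\eta^2\varsigma^2}S\\&\overset{(a3)}{\le}\Big(1-\frac{\eta\mu}2\Big)\mathbb E\|r^i\|^2-\frac{\eta}{2L}\mathbb EH_i+\eta L\,\mathbb EQ_i+4\eta L\zeta+\frac{\eta^2\varsigma^2}S,\end{aligned}\tag{14}$$

where $(a3)$ uses (12), (13), $\eta\le1/(8L)$, and $2\rho\langle z,r\rangle\le\frac\mu2\|r\|^2+2L\|z\|^2$.

*Step 3: local drift.* The average $\bar\theta^i$ minimizes the mean squared distance to the local models. Comparing it with their common starting point gives

$$\mathbb EQ_i\le3\eta^2U\sum_{i'}\mathbb EH_{i'}+3\gamma^2\Big(\sigma_*^2+\frac{\varsigma^2}U\Big),$$

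where $i'$ ranges over the earlier steps of the same round.

Unroll (14) with weights $a_i=(1-\eta\mu/2)^{JU-1-i}$. They sum to at most $2/(\eta\mu)$ and vary by a factor of at most two within a round. The total coefficient of $\mathbb EH_i$ is thus at most $a_i\eta\,(6L\gamma^2-1/(2L))\le0$. Hence

$$\mathbb E\|r^{JU}\|^2\le e^{-\gamma\mu J/2}\|\theta^0-\theta^*\|^2+6\kappa\gamma^2\Big(\sigma_*^2+\frac{\varsigma^2}U\Big)+8\kappa\zeta+\frac{2\gamma\varsigma^2}{\mu SU}.$$

Finally, $\mathbb E\|\theta^J-\theta^*\|^2\le2\,\mathbb E\|r^{JU}\|^2+2\zeta$. Substituting (12), and using $\kappa\ge1$ and $\kappa/\rho=\sqrt\kappa/\mu$, proves the theorem. ∎
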